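# Moments of Random Sampling Matrices: Subexponential Computation and Hardness of the Individual Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a one-dimensional bandlimited field from independent, uniformly placed sensors is governed by the eigenvalues of a random matrix. The $p$-th moment of their limiting distribution is a sum of polytope volumes, one for each partition of a $p$-element set, and existing methods run through $2^{\Theta(p\log p)}$ partitions. We show that evaluating a single volume exactly is #P-hard, and that its worst-case cost is $2^{\Theta(p)}$ under the counting exponential time hypothesis. We also derive a formula that yields the whole moment exactly in $e^{2\pi\sqrt p}p^{O(1)}$ bit operations. Under that hypothesis, the sum is therefore exponentially cheaper than its hardest terms. The formula also covers finite networks and the limiting law of random symmetric Toeplitz matrices.

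## I. Introduction

A sensor network that monitors a physical field often has to reconstruct it from samples taken at random positions. For a bandlimited field this means solving a linear system, and the eigenvalues of the system matrix decide whether the solution can be trusted.

Nordio, Chiasserini and Viterbo [1] approached the limiting eigenvalue distribution through its moments. For independent uniform positions in one dimension, they wrote the $p$-th moment as a sum over the partitions $\tau$ of $\{1,\dots,p\}$. The coefficient $v(\tau)$ of each partition is the volume of a polytope. They report that the cost of this procedure stops it at $p=12$, and they leave open the problem of finding a better expression for the general moment.

We address the following question: *how much of this cost comes from evaluating the partitions one by one, and how much can be avoided?*

For the model of [1], our contributions are as follows.

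*(i)* We give an operator formula for the moment of any order $p$, at finite size and in the limit. It can be evaluated exactly in $e^{2\pi\sqrt p}p^{O(1)}$ bit operations (Theorems 1 and 2).

*(ii)* We compute the table of the sums of $v(\tau)$ over partitions with prescribed block sizes in time $e^{O(\sqrt p)}$. Given the length of the table, this is optimal up to the constant in the exponent (Theorem 2).

*(iii)* We prove that computing one coefficient $v(\tau)$ exactly is #P-hard, even when all blocks have two elements. For unrestricted partitions, time $2^{O(p)}$ suffices, and time $2^{\Omega(p)}$ is necessary under the counting exponential time hypothesis (Theorem 3).

This hypothesis, #ETH, states that for some $c>0$ no deterministic algorithm counts the solutions of 3-CNF formulas in $n$ variables in time $O(2^{cn})$.

## II. Related work

The coefficients $v(\tau)$ were studied further by Ryan and Debbah [2] and by Tucci and Whiting [3]. For pair partitions they are the volumes that give the moments of the limiting law of random symmetric Toeplitz matrices [4], [5]. The closest algorithmic work is [6]. There, partitions are simplified by deleting singletons and adjacent elements of a block, cyclic shifts are identified, and the remaining volumes are found by Fourier–Motzkin elimination. These reductions still leave $2^{\Theta(p\log p)}$ partitions.

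Several of our tools come from other areas.

- Lemma 1 is a version of the Baldoni–Vergne formula for counting flows in a fixed graph by iterated residues [7, Theorems 17–19]. We prove the version we need.
- The use of a determinant and a permanent to isolate a single cycle goes back to Goulden and Jackson [8]. Determinants are used in [9] to remove connectivity information from dynamic programs.
- Polytope volume is #P-hard in general [10], and so is the volume of order polytopes [11]. Our Appendix borrows from [11] the idea of recovering a count modulo many primes.
- Our exponential lower bound uses Curticapean's block interpolation [12]. Equation (12) is a case of the Postnikov–Stanley volume formula; see [13, Theorem 6.2].

Unlike [1] and [6], we never list the partitions. We sum the residue formula over all graphs at once, and show that this sum closes on a space of subexponential dimension. We know of no earlier subexponential algorithm for these moments, and of no earlier hardness result for $v(\tau)$.

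## III. Moments of the sampling matrix

Let $t_1,\dots,t_r$ be independent and uniform on $[0,1)$. For a field with $N$ harmonics, the system matrix is

$$(\mathbf T)_{ab}=\frac1r\sum_{j=1}^r e^{2\pi \mathrm i(a-b)t_j},\qquad 0\le a,b<N .$$

In [1], $N=2M+1$. We allow every positive integer $N$.

Let $\mathcal T_p$ be the set of partitions of $\{1,\dots,p\}$, and let $k=k(\tau)$ be the number of blocks of $\tau$. Indices are read cyclically. Let $\zeta_N(\tau)$ count the vectors $\ell\in\{0,\dots,N-1\}^p$ such that

$$\sum_{i\in\mathcal P}(\ell_i-\ell_{i+1})=0\qquad\text{for every block }\mathcal P\text{ of }\tau .$$

By [1, Section V], $\zeta_N(\tau)$ is a polynomial in $N$ of degree $p-k+1$. Its leading coefficient is $v(\tau)$, and

$$\frac1N\,\mathbb E\operatorname{Tr}\mathbf T^p=\frac1{Nr^p}\sum_{\tau\in\mathcal T_p}r(r-1)\cdots(r-k+1)\,\zeta_N(\tau). \tag{1}$$

As $N,r\to\infty$ with $N/r\to\beta$, this converges to

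$$\mathbb E[\lambda^p]=\sum_{\tau\in\mathcal T_p}v(\tau)\,\beta^{p-k}. \tag{2}$$

For an integer partition $\mu$ of $p$, let $V(\mu)$ be the sum of $v(\tau)$ over all $\tau$ with block sizes $\mu$. These are the coefficients in the moment formulas for sensors with unequal gains [2], [6]. For even $p$, $V(2,\dots,2)$ is the $p$-th moment of the Toeplitz law of [4], [5].

It is useful to view $\tau$ as a directed multigraph $G_\tau$. Its vertices are the blocks, and its $i$-th arc runs from the block of $i-1$ to the block of $i$. Then $\zeta_N(\tau)$ counts circulations with values in $\{0,\dots,N-1\}$, and $v(\tau)$ is the volume of the set of circulations with values in $[0,1]$.

Volumes are always normalized by the lattice of integer flows. For circulations, this amounts to using the arcs outside a spanning tree as coordinates. We use the standard fact that flow polytopes with integer bounds have integer vertices.

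## IV. The operator approach: summing all partitions at once

### A. A residue formula for one partition

Consider a function $f(z_1,\dots,z_k)$ that is homogeneous of degree zero and equals a Laurent polynomial divided by a product of differences $z_u-z_w$. We say that $f$ has *charges* $b\in\mathbb Z^k$ if the following holds for every proper subset $J\subset\{1,\dots,k\}$ containing $1$. When the variables in $J$ are multiplied by $t$, the function tends to zero

- as $t\to0$, if $\sum_{u\in J}b_u\ge0$;
- as $t\to\infty$, if $\sum_{u\in J}b_u<0$.

The convergence must be locally uniform on the points with distinct nonzero coordinates.

Write $\operatorname{Av}_\rho f$ for the mean of $f$ over the torus $|z_u|=\rho_u$, and put

$$R_wf=\operatorname*{Res}_{z_w=z_1}\frac f{z_w},\qquad \chi(a;\rho,\rho')=\mathbf 1[a<0]-\mathbf 1[\rho'<\rho].$$

**Lemma 1.** *If $f$ has charges $b$ and the radii are positive and distinct, then*

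$$\operatorname{Av}_\rho f=\sum_{\pi}\ \prod_{i=1}^{k-1}\chi\big(b_{\pi_1}+\dots+b_{\pi_i};\rho_{\pi_i},\rho_{\pi_{i+1}}\big)\ R_{\pi_k}\cdots R_{\pi_2}f ,$$

*where $\pi$ runs over the permutations of $\{1,\dots,k\}$ with $\pi_1=1$.*

*Proof.* For $k=1$ the function is constant. For $k>1$, integrate first over $z_1$. If $b_1\ge0$, the form $f\,dz_1/z_1$ has no pole at $0$, and we shrink the contour. If $b_1<0$, it has no pole at infinity, and we expand the contour. In both cases the mean over $z_1$ is

$$-\sum_{w>1}\chi(b_1;\rho_1,\rho_w)\ \frac1{2\pi\mathrm i}\oint f\big|_{z_1=sz_w}\frac{ds}s ,$$

where $s$ runs over a small circle around $1$.

Now average over the other variables. For fixed $s$, the circle $|z_w|=\rho_w$ can be moved to $|sz_w|=\rho_w$ without crossing a pole, because the radii are distinct. Take $z_1=sz_w$ as the variable on this circle, and replace $s$ by $1/s$. This keeps the orientation around $1$ and changes the sign of $ds/s$. Hence

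$$\operatorname{Av}_\rho f=\sum_{w>1}\chi(b_1;\rho_1,\rho_w)\operatorname{Av}(R_wf),$$

where, on the right, $z_1$ has radius $\rho_w$.

The function $R_wf=\frac1{2\pi\mathrm i}\oint f|_{z_w=sz_1}\,ds/s$ belongs to the same class, with one variable fewer. By local uniformity, it has the charges obtained by replacing $b_1$ with $b_1+b_w$. Induction completes the proof. ∎

To apply the lemma, introduce further variables $y_u$ and set, for $u\ne w$,

$$L_{uw}=\frac{y_u-y_w}{z_u-z_w},\qquad K_{uw}=L_{uw}\frac{z_w}{y_w},\qquad L_{uu}=0,\qquad K_{uu}=N .$$

A *labelling* of $\tau$ is a vector $\mathbf q\in\{1,\dots,k\}^p$ whose level sets are the blocks of $\tau$ and which has $q_1=1$. With square brackets denoting coefficient extraction, define

$$f_{\mathbf q,b}=z_1^{Nb_1}\cdots z_k^{Nb_k}\ [y_1^{b_1}\cdots y_k^{b_k}]\prod_{i=1}^pK_{q_iq_{i+1}} .$$

When $y_u=z_u^N$, we have $K_{uw}=\sum_{\ell=0}^{N-1}(z_u/z_w)^\ell$. Therefore $\sum_bf_{\mathbf q,b}$ is a Laurent polynomial with constant term $\zeta_N(\tau)$, and this is its mean over every torus.

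We check that $f_{\mathbf q,b}$ has charges $b$. It is a linear combination of products, over the non-loop arcs $u\to w$, of factors

$$\frac{(z_u/z_w)^{N\epsilon}}{z_u/z_w-1},\qquad \epsilon\in\{0,1\}.$$

The same number $c\ge1$ of arcs enter and leave $J$. With $b(J)=\sum_{u\in J}b_u$, each product is thus $O(|t|^{Nb(J)+c})$ at zero and $O(|t|^{Nb(J)-c})$ at infinity, as required.

We apply Lemma 1 and average over independent uniform radii in $(0,1)$. The sum over $\pi$ becomes a sum over the labellings of $\tau$:

$$\zeta_N(\tau)=\sum_{\mathbf q}\sum_b\omega(b)\ [x_2^{-1}\cdots x_k^{-1}]\ \frac{f_{\mathbf q,b}}{z_2\cdots z_k}, \tag{3}$$

$$\omega(b)=\int_{[0,1]^k}\prod_{i=1}^{k-1}\chi(b_1+\dots+b_i;\rho_i,\rho_{i+1})\,d\rho . \tag{4}$$

Here $z_u=1+x_u$ and $x_1=0$, and we expand in the region $0<|x_2|<\dots<|x_k|<1$. In that region

$$L_{uw}=L_{wu}=(y_w-y_u)\sum_{j\ge0}x_u^jx_w^{-j-1}\qquad(u<w). \tag{5}$$

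Formula (3) also confirms that one polynomial represents $\zeta_N(\tau)$ for all positive integers $N$.

### B. Summing over closed walks

Each arc selects a term of (5). We record this choice by a label $(\epsilon,j)$, where $\epsilon=0$ selects $y_w$ and $\epsilon=1$ selects $-y_u$. We process the vertices in order, and represent each arc with only one processed endpoint by a variable carrying its label.

Let $\mathcal F_+$ be the polynomial algebra over $\mathbb Q$ in the variables $\xi_{\epsilon,j},\bar\xi_{\epsilon,j}$, with $\epsilon\in\{0,1\}$ and $j\ge0$. Let $\mathcal F_-$ be the exterior algebra on a second copy of these variables. On each algebra define

$$A=\sum_{j\ge0}x^j(\xi_{0,j}-y\,\xi_{1,j}),\qquad C=\sum_{j\ge0}x^{-j-1}\Big(y\frac{\partial}{\partial\xi_{0,j}}+\frac{\partial}{\partial\xi_{1,j}}\Big).$$

Multiplication and differentiation act from the left. Define $\bar A,\bar C$ in the same way with the barred variables, and put

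$$P_n=\frac1{n!}\sum_{a,c=0}^n\binom na\binom nc A^a\bar A^c\,\bar C^{\,n-a}C^{\,n-c}\quad\text{on }\mathcal F_+,$$

$$Q=A\bar A-AC-\bar A\bar C-\bar CC\quad\text{on }\mathcal F_- .$$

On $\mathcal F=\mathcal F_+\otimes\mathcal F_-$, let $U_0=1$ and

$$U_n(x,y)=P_n\otimes1-P_{n-1}\otimes Q\qquad(n\ge1).$$

A superscript $(u)$ means evaluation at $(x_u,y_u)$. We write $\langle X\rangle$ for the constant term of $X1$. Derivatives annihilate $1$, so $P_n^{(1)}1$ is defined even though $x_1=0$.

**Lemma 2.** *The quantity $\langle U_{n_k}^{(k)}\cdots U_{n_2}^{(2)}P_{n_1}^{(1)}\rangle$ is the sum, over loopless closed walks from vertex $1$ that leave each vertex $u$ exactly $n_u$ times, of the product of the entries of $L$ along the walk.*

*Proof.* On $\mathcal F_\pm$, put $\psi=A+\bar C$ and $\bar\psi=\bar A\pm C$. Then $n!P_n$ and $Q$ are the normally ordered forms of $(\psi\bar\psi)^n$ and $\psi\bar\psi$. That is, derivatives are moved to the right, with signs on $\mathcal F_-$. By (5), for $u<w$,

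$$\langle\psi^{(w)}\bar\psi^{(u)}\rangle=L_{uw},\qquad\langle\bar\psi^{(w)}\psi^{(u)}\rangle=\pm L_{uw},\qquad\langle\psi^{(w)}\psi^{(u)}\rangle=\langle\bar\psi^{(w)}\bar\psi^{(u)}\rangle=0 .$$

Wick's rule, which here is the repeated Leibniz rule, expresses the constant term of a product as a sum over pairings of these two-point values. Pairs inside one normally ordered factor are omitted. On $\mathcal F_-$ each pairing carries its sign, so the sum is a Pfaffian.

Only pairs of a $\psi$ with a $\bar\psi$ contribute. On $\mathcal F_-$, the antisymmetric matrix of the Pfaffian has entry $L_{uw}$ at position $(\psi^{(u)},\bar\psi^{(w)})$, whichever of the two comes first. Consequently

$$\langle P_{n_k}^{(k)}\cdots P_{n_1}^{(1)}\rangle=\frac{\operatorname{per}L[n]}{n_1!\cdots n_k!},\qquad \Big\langle\prod_{u\in J}Q^{(u)}\Big\rangle=\det L_{J,J}.$$

Here $L[n]$ repeats row and column $u$ exactly $n_u$ times, and larger indices stand to the left in the product over $J$.

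Let $\mathbf t=\operatorname{diag}(t_1,\dots,t_k)$ be a matrix of indeterminates. By MacMahon's master theorem, the permanent terms have generating function $1/\det(I-\mathbf tL)$. The generating function of the quantities in the lemma is therefore

$$\frac{\sum_{J\subseteq\{2,\dots,k\}}\det L_{J,J}\prod_{u\in J}(-t_u)}{\det(I-\mathbf tL)}=\big((I-\mathbf tL)^{-1}\big)_{11},$$

by Cramer's rule. Expanding the inverse as a geometric series gives the sum over walks. ∎

### C. A formula for the general moment

It remains to restore the loops and to include the residues and the weight (4).

Along a loopless closed walk, replacing $L$ by $K$ multiplies the product by $\prod_u(z_u/y_u)^{n_u}$. Suppose we insert $m_u-n_u$ loops at $u$, each of weight $N$. There are $n_u$ places for them when $u>1$, and $n_1+1$ places when $u=1$. The numbers of choices are $\binom{m_u-1}{n_u-1}$ and $\binom{m_1}{n_1}$, respectively. We accordingly define operators and vectors

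$$W_m=\sum_{n=1}^m\binom{m-1}{n-1}N^{m-n}\,[x^{-1}]\ (1+x)^{n-1-Nn}\,U_n\big(x,(1+x)^N\big), \tag{6}$$

$$\Omega_m=\sum_{n=0}^m\binom mn\frac{N^{m-n}}{n!}\,(\xi_{0,0}-\xi_{1,0})^n(\bar\xi_{0,0}-\bar\xi_{1,0})^n\ \in\mathcal F_+ . \tag{7}$$

On any given vector, $U_n$ produces only finitely many negative powers of $x$, so (6) is well defined.

The *charge* of a monomial is the number of its variables with $\epsilon=1$ minus the number with $\epsilon=0$. In $A,\bar A,C,\bar C$, a term containing $y$ raises the charge by one, and every other term lowers it by one. Each term of $U_n$ or $P_n$ has $2n$ such factors, so the coefficient of $y^{n+b}$ changes the charge by $2b$. After $i$ vertices, the charge is therefore $2(b_1+\dots+b_i)$. Its sign is exactly the information needed in (4).

Adjoin a commuting variable $\rho$. For a monomial $\mathsf m$ of $\mathcal F$ and a polynomial $h$, let

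$$S\big(\mathsf m\,h(\rho)\big)=\begin{cases}\mathsf m\int_0^\rho h,&\text{if $\mathsf m$ has negative charge},\\ \mathsf m\int_1^\rho h,&\text{otherwise.}\end{cases}$$

In both cases the integral equals $\int_0^1\chi(a;\rho',\rho)h(\rho')\,d\rho'$, where $a$ is the charge. Finally, let $\mathcal I$ take the constant term in $\mathcal F$ and integrate it over $\rho\in[0,1]$.

Inserting $S$ between consecutive vertices and applying $\mathcal I$ performs the $k$ integrations in (4). By Lemma 2, the expression

$$\mathcal I(W_{m_k}S\cdots W_{m_2}S\,\Omega_{m_1})$$

is thus the sum of the terms of (3) over all $\mathbf q$ with $q_1=1$ in which each value $u$ occurs $m_u$ times. Each such $\mathbf q$ is a labelling of exactly one partition. We have proved the following.

**Theorem 1.** *For all positive integers $N$ and $k\le p$, and indeterminates $g_1,g_2,\dots$,*

$$\sum_{\substack{\tau\in\mathcal T_p\\k(\tau)=k}}\zeta_N(\tau)\prod_{\mathcal P\in\tau}g_{|\mathcal P|}=\mathcal I(X_{k,p}), \tag{8}$$

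*where*

$$X_{1,s}=g_s\Omega_s,\qquad X_{k,s}=\sum_{m=1}^{s-1}g_m\,W_m\,S\,X_{k-1,s-m}\quad(k\ge2). \tag{9}$$

### D. Cost of the computation

Give each variable with label $(\epsilon,j)$ the *weight* $2j+1$. In each of $A,\bar A,C,\bar C$, the coefficient of $x^a$ changes the weight by $2a+1$. Hence the coefficient of $x^a$ in $U_n(x,y)$ changes it by $2a+2n$.

Integer powers of $1+x$ are power series in $x$, so only $a\le-1$ contributes to (6). Thus $W_m$ raises the weight by at most $2m-2$. Since $\Omega_m$ has weight at most $2m$, every vector in (9) with $s\le p$ has weight at most $2p$.

For each $j$ there are four commuting and four anticommuting variables. For any $\theta>0$, the number of monomials of weight at most $2p$ is therefore bounded by

$$e^{2p\theta}\prod_{j\ge0}\left(\frac{1+e^{-(2j+1)\theta}}{1-e^{-(2j+1)\theta}}\right)^4=\exp\Big(2p\theta+\sum_{m\text{ odd}}\frac4{m\sinh m\theta}\Big)\le\exp\Big(2p\theta+\frac{\pi^2}{2\theta}\Big).$$

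The choice $\theta=\pi/(2\sqrt p)$ gives $e^{2\pi\sqrt p}$.

Fix $N\le p+1$ and values $g_m\in\{0,1\}$. The operator $W_m$ is built from $O(p^3)$ products, each of at most $2p$ factors $A,\bar A,C,\bar C$. We apply the factors one at a time, with all derivatives first, and collect equal monomials after each step.

Monomials of weight above $2p$ can be discarded, because the remaining multiplications only increase the weight. Each factor then sends a monomial to $O(p)$ monomials, and the exponents of $x,y,\rho$ stay $O(p)$ in absolute value. So (9) takes $e^{2\pi\sqrt p}p^{O(1)}$ arithmetic operations.

All denominators divide $(p!)^{2p}$. Each of the at most $p$ stages multiplies the sum of the absolute values of the coefficients by at most $2^{p^{O(1)}}$. All numbers therefore have polynomial length.

The left side of (8) has degree at most $p$ in $N$, so we recover it by interpolation at $N=1,\dots,p+1$. Taking all $g_m=1$ gives (1) and (2). Taking only $g_2$ nonzero gives the Toeplitz moment.

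Keeping the $g_m$ as indeterminates gives all the $V(\mu)$. Up to polynomial factors, this multiplies the cost by the number of integer partitions of $p$, which is $e^{(\pi\sqrt{2/3}+o(1))\sqrt p}$. That number is also the count of entries to be written. We obtain the following.

**Theorem 2.** *(a) The moment (1), as a function of $N$ and $r$, the polynomial (2), and the $p$-th moment of the Toeplitz law can be computed exactly and deterministically in $e^{2\pi\sqrt p}p^{O(1)}$ bit operations.*

*(b) The time needed to produce the table of all $V(\mu)$, for $\mu$ an integer partition of $p$, is $e^{\Theta(\sqrt p)}$.*

### E. Validation

We check the formulas by hand against two known values.

> **Example 1.** Take $p=4$ and $m_1=m_2=2$. The terms with $n_1=n_2=1$ give $2N^3$. For $n_1=n_2=2$, the weight $\omega$ is $1/2$ when $b_1<0$ and $-1/2$ otherwise, and the residues give
> $$\binom{2N+1}3-4\binom{N+1}3=\frac{2N^3+N}3 .$$
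> Thus $V(2,2)=8/3$, the fourth Toeplitz moment. The four partitions with block sizes $(3,1)$ each have $v=1$. Together they give the coefficient $20/3$ of $\beta^2$ in $\mathbb E[\lambda^4]$, as in [1].

> **Example 2.** Take $\tau=\{\{1,4\},\{2,5\},\{3,6\}\}$. In (3), the monomial $y^b$ has leading residue $N^4b_3^3(b_2-b_1)/12$. Its coefficient is read from $\prod_{u<w}(y_u-y_w)^2/(y_1y_2y_3)^2$.
>
> | Permutations of $b$ | Coefficient | Sum of $\omega(b)\,b_3^3(b_2-b_1)/12$ |
> |---|---|---|
> | $(2,0,-2)$ | $1$ | $2/3$ |
> | $(1,0,-1)$ | $2$ | $1/24$ |
> | $(2,-1,-1)$ | $-2$ | $1/8$ |
> | $(1,1,-2)$ | $-2$ | $1/8$ |
>
> Each of the two labellings contributes $1/4$. Hence $v(\tau)=1/2$, the value entering the sixth Toeplitz moment $5+6\cdot\frac23+4\cdot\frac12=11$.

## V. A lower bound for the individual coefficients

Let $G$ be a connected multigraph with even degrees. Define $v(G)$ as the volume of its circulations with values in $[-\frac12,\frac12]$. This does not depend on how the edges are oriented.

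An Euler tour of $G$ gives, in polynomial time, a partition $\tau$ with $G_\tau=G$ and $p$ equal to the number of edges. Adding $\frac12$ along the tour shows that $v(\tau)=v(G)$. We may therefore work with graphs.

### A. From circulations to networks

By a *network* $D$ we mean a connected acyclic directed multigraph with one source and one sink, in which every other vertex has equal indegree and outdegree. Let $m$ be the outdegree of the source, and let $d$ be the number of arcs minus the number of vertices plus one. The *value* of a flow is the total leaving the source. Define

$$c(D)=\int_{\text{nonnegative flows}}e^{-\text{value}} .$$

**Lemma 3.** *If $D$ has $a$ arcs, then $c(D)$ can be computed in polynomial time from the values $v(G)$ of polynomially many graphs, each with $O(a)$ edges.*

*Proof.* Adding an arc from the source to the sink does not change $c(D)$, so we may assume that $m$ is even. Let $\phi_D(x)$ be the $d$-dimensional volume of the flows of value $x$ with all arc values in $[-\frac12,\frac12]$. This function is even and vanishes for $|x|>m/2$.

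Subtracting each arc value from $\frac12$ gives a flow of value $m/2-x$ with arc values in $[0,1]$. The polytope of all flows with arc values in $[0,1]$ has integer vertices. Its section volume $\phi_D$ is therefore a polynomial of degree at most $d$ between consecutive integers.

Since $D$ is acyclic, no arc of a nonnegative flow carries more than the value of the flow. The upper bounds are thus inactive for values below one, and homogeneity gives

$$\phi_D(m/2-u)=c(D)\,u^d/d!\qquad(0<u<1). \tag{10}$$

For $1\le h\le m/2$ and $1\le s\le d+1$, form a test network from a chain of $s$ double arcs in parallel with $2h-2$ single arcs. Its function $\phi_{h,s}$ is the convolution of $(1-|x|)_+^s$ with $2h-2$ copies of $\mathbf 1_{[-1/2,1/2]}$. This piecewise polynomial can be computed in polynomial time. It vanishes for $|x|>h$, and on $(h-1,h)$ it is a positive multiple of $(h-x)^{2h-2+s}$.

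Identify the source and sink of the test network with those of $D$. The resulting graph $G_{h,s}$ has even degrees and $O(a)$ edges. As coordinates, use the flow $x$ through $D$ and the non-tree arcs of the two networks. This gives

$$v(G_{h,s})=2\int_0^h\phi_D(x)\,\phi_{h,s}(x)\,dx . \tag{11}$$

These equations form a block triangular linear system for the polynomial pieces of $\phi_D$. The diagonal blocks are nonsingular. Indeed, a polynomial of degree at most $d$ that is orthogonal to all such polynomials, for the positive weight $(h-x)^{2h-1}$ on $(h-1,h)$, must vanish.

The system has polynomial size and rational entries of polynomial length. We solve it and read $c(D)$ from (10). ∎

### B. Networks that count perfect matchings

We use two known results. Counting perfect matchings in bipartite graphs is #P-hard [14]. Under #ETH, there are constants $\varepsilon,C_0>0$ such that they cannot be counted in time $O(2^{\varepsilon n})$ in bipartite graphs with $n$ vertices and at most $C_0n$ edges [12, Theorem 1.1 and the paragraph preceding it].

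Let $H$ be bipartite, with $n$ vertices and $e$ edges. After removing forced pairs and discarding trivial cases, we may assume that its two sides have equal size and that every degree $d_w$ is at least two. Then $n\le e$.

Put $a_w=1$ on the left side and $a_w=d_w-1$ on the right side, so that $\sum_wa_w=e$. Perfect matchings correspond bijectively to orientations with indegrees $a_w$: the matching consists of the edges pointing left.

Given integers $\kappa_w\ge d_w$, build a network $D$ as follows.

- For every edge of $H$, create a node with two arcs from the source and one arc to each endpoint of that edge.
- Give every vertex $w$ of $H$ another $\kappa_w-d_w$ arcs from the source, and $\kappa_w$ arcs to the sink.

This network has $2e+2\sum_w\kappa_w$ arcs.

To evaluate $c(D)$, first fix the flows entering the vertices of $H$. The two source arcs of an edge node contribute a factor equal to the sum of its two outgoing flows. Expanding the product of these sums selects an orientation $O$ of $H$, whose indegrees we call $o_w$.

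If the total flow into $w$ is $Y$, its arcs to the sink contribute $e^{-Y}Y^{\kappa_w-1}/(\kappa_w-1)!$. Integrating the product of the $o_w$ selected incoming flows, at fixed $Y$, gives $Y^{\kappa_w+o_w-1}/(\kappa_w+o_w-1)!$. Integration over $Y$ then yields

$$c(D)=\sum_O\prod_w\binom{2\kappa_w+o_w-2}{\kappa_w-1}. \tag{12}$$

Write $\kappa_w=t_w+1-a_w$. For $0\le o\le d_w$, define a polynomial of degree $d_w$ by

$$\theta_{w,o}(t)=\prod_{i=1}^{o}(2t-2a_w+i)\prod_{i=o+1}^{d_w}(t-a_w+i).$$

The binomial coefficient in (12) equals $\binom{2\kappa_w-2}{\kappa_w-1}\theta_{w,o_w}(t_w)/\theta_{w,0}(t_w)$. Up to a known nonzero factor, $c(D)$ is therefore a value of the polynomial

$$\Theta(t)=\sum_O\prod_w\theta_{w,o_w}(t_w).$$

Now $\theta_{w,o}(0)=0$ for $o<a_w$, while $\theta_{w,a_w}(0)\ne0$. Since $\sum_wo_w=\sum_wa_w$, only orientations with $o_w=a_w$ for every $w$ survive at the origin. Thus

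$$\Theta(0)=\#\{\text{perfect matchings of }H\}\cdot\prod_w\theta_{w,a_w}(0). \tag{13}$$

### C. Interpolation

Split the vertices of $H$ into $\nu=\lceil n/h\rceil$ groups of size at most $h$, where $h\le e$. Use a single variable $t_i$ for all vertices of group $i$. If $\Delta_i$ is the sum of their degrees, then $\Theta$ has degree at most $\Delta_i$ in $t_i$.

We can therefore recover $\Theta(0)$ from the grid $t_i\in\{2\Delta_i,\dots,3\Delta_i\}$. On this grid $d_w\le\kappa_w\le3\Delta_i$, so every network has $O(he)$ arcs. Since $\nu\le2e/h$, the number of grid points is

$$\prod_i(\Delta_i+1)\le(1+2e/\nu)^\nu\le(1+h)^{2e/h}.$$

With $h=n$ there are only $2e+1$ points. Lemma 3 and (13) then give a polynomial-time Turing reduction, which proves that $v$ is #P-hard.

Suppose next that $v(\tau)$ can be computed in time $O(2^{cp})$. For fixed $h$, the same procedure counts perfect matchings in time

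$$2^{O(e\log(1+h)/h)+O(che)}\,e^{O(1)},$$

with absolute constants in the exponent. Choose $h$ large. If $c$ is then small enough, this contradicts the bound of [12] under #ETH.

### D. A matching upper bound

For a single $\tau$, evaluate (3) by choosing the blocks one after another. At each stage, record

- the set of chosen blocks;
- the label $(\epsilon,j)$ of each arc with exactly one chosen endpoint;
- the partial sum of the charges and the exponent of $\rho$.

The weight count of Section IV-D gives $\sum(2j+1)\le2p$ over the recorded arcs, so there are $2^{O(p)}$ records. The transition coefficient between two records requires one integration in $\rho$ and one residue in a single variable, and takes polynomial time. Interpolation in $N$ then gives $v(\tau)$ in time $2^{O(p)}$.

### E. Summary

Together with the Appendix, which treats pair partitions, this section proves the following.

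**Theorem 3.** *(a) Computing $v(\tau)$ exactly is #P-hard under polynomial-time Turing reductions, even if every block of $\tau$ has two elements.*

*(b) For unrestricted $\tau\in\mathcal T_p$, the value $v(\tau)$ can be computed in time $2^{O(p)}$. Under #ETH, there is $c>0$ such that no deterministic algorithm computes it for all $\tau$ in time $O(2^{cp})$.*

## VI. Conclusions

We examined the cost of exact moment computation for one-dimensional random sampling. Under #ETH, no general routine for the coefficients of [1] runs in subexponential time. The moments themselves can be computed in time $e^{O(\sqrt p)}$, because the sum over partitions does not need to remember how the unfinished arcs are connected.

The bounds are asymptotic. The recursion has not been implemented, and we make no claim about the order at which it overtakes enumeration in practice. Our optimality statement concerns the table $V(\mu)$ only. Whether the polynomial (2) can be computed in time polynomial in $p$ remains open, as does an explicit expression for the limiting distribution.

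## Appendix: Pair partitions

Pair partitions correspond to connected 4-regular multigraphs. In this appendix $q$ denotes an odd prime.

### A. A congruence for integrals

**Lemma 4.** *Let $\Delta\subset\mathbb R^d$, $d\ge1$, be a full-dimensional polytope with integer vertices. Let $f\in\mathbb Z[x_1,\dots,x_d]$ have degree at most $d(q-1)$. Then $(dq)!\int_\Delta f$ is an integer, and*

$$(dq)!\int_\Delta f\ \equiv\ (-1)^d\,d!\operatorname{vol}(\Delta)\ [x_1^{q-1}\cdots x_d^{q-1}]f\pmod q .$$

*Proof.* On the standard simplex,

$$(dq)!\int x^\alpha=\frac{(dq)!}{(|\alpha|+d)!}\prod_i\alpha_i! .$$

For $|\alpha|\le d(q-1)$ this is an integer. It is divisible by $q$ unless every $\alpha_i=q-1$, in which case it is congruent to $(-1)^d$ by Wilson's theorem. This proves the lemma for the standard simplex.

By the degree bound, $(-1)^d[x_1^{q-1}\cdots x_d^{q-1}]f\equiv\sum_{x\in\mathbb F_q^d}f(x)$. Any integer simplex is the image of the standard one under an integer affine map. If $q$ divides the determinant, both sides of the congruence vanish. Otherwise the map permutes $\mathbb F_q^d$, and the congruence follows by a change of variables. Finally, triangulate $\Delta$ into integer simplices. ∎

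### B. A hard coefficient

For $H$ and $a_w$ as in Section V-B, attach a variable $x_\eta$ to every edge $\eta$, and put

$$\Gamma(H)=\Big[\prod_\eta x_\eta^2\Big]\prod_w\Big(\sum_{\eta\ni w}x_\eta\Big)^{2a_w}.$$

Let $j_\eta\in\{0,1,2\}$ be the exponent of $x_\eta$ taken at the left endpoint of $\eta$. The multinomial theorem gives

$$\Gamma(H)=2^{-e}\prod_w(2a_w)!\ \sum_j2^{\#\{\eta:\ j_\eta=1\}},$$

where $j$ runs over the assignments that sum to $2$ at every vertex. The assignments that never take the value $1$ are the doubled perfect matchings.

Replace every edge by a path of odd length $l>e$. The assignments correspond bijectively, and the number of ones is multiplied by $l$. The new sum over $j$, reduced modulo $2^l$, is the number of perfect matchings of the original graph. Hence $\Gamma$ is #P-hard.

### C. Realization in 4-regular graphs

Take a path with one node for each vertex $w$ of $H$. To the node of $w$, attach by an edge $\hat w$ one end of a new path with $d_w$ nodes. This gives a tree. Add the edges of $H$, placing the $d_w$ edge ends at $w$ on distinct nodes of its path. All degrees are now at most three. Add extra edges, allowing loops and parallel edges, until the graph is 4-regular. Call it $G_0$.

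Orient $G_0$ along an Euler tour. Let $\Delta$ be its polytope of circulations with values in $[0,1]$, in the coordinates of the $d$ non-tree edges. The flow $\ell_\eta$ on any edge is an integer linear form in these coordinates. When the extra edges carry no flow,

$$\ell_{\hat w}=\pm\sum_{\eta\ni w}\sigma_\eta x_\eta ,$$

where $\sigma_\eta=\pm1$ records whether the edge $\eta$ of $H$ is directed from left to right.

Choose exponents

$$s_\eta=\begin{cases}(q-3)/2&\text{on the edges of }H,\\ (q-1)/2&\text{on the extra edges},\\ a_w&\text{on }\hat w,\\ 0&\text{on the other tree edges.}\end{cases}$$

Their sum is $s=d(q-1)/2$. Replace each edge $\eta$ by a chain in which $s_\eta+1$ single edges alternate with $s_\eta$ triple edges. The resulting graph $G_q$ is connected and 4-regular.

A triple edge carrying the total centered flow $\ell-\frac12$ contributes the volume $\frac34-(\ell-\frac12)^2$. Therefore

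$$2^s\,v(G_q)=\int_\Delta\prod_\eta(1+2\ell_\eta-2\ell_\eta^2)^{s_\eta}.$$

The integrand has degree at most $d(q-1)$, and its part of that degree is $(-2)^s\prod_\eta\ell_\eta^{2s_\eta}$. In this product, each extra edge already supplies the power $q-1$ of its own variable, and each edge of $H$ supplies the power $q-3$. The coefficient of $x_1^{q-1}\cdots x_d^{q-1}$ is thus $(-2)^s\Gamma(H)$, since the signs disappear in even powers. Lemma 4 gives

$$(dq)!\,2^s\,v(G_q)\equiv(-1)^d(-2)^s\ d!\,v(G_0)\,\Gamma(H)\pmod q .$$

The nonnegative integer $d!\,v(G_0)\Gamma(H)$ has polynomially many bits. By the Chinese remainder theorem, it is determined by its residues modulo the odd primes up to a polynomial bound, and for these primes $G_q$ has polynomial size. One more query gives $v(G_0)>0$, and division gives $\Gamma(H)$. This completes the proof of Theorem 3(a). ∎

## References

[1] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954.

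[2] Ø. Ryan and M. Debbah, "Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle," arXiv:0802.3570.

[3] G. H. Tucci and P. A. Whiting, "Eigenvalue results for large scale random Vandermonde matrices with unit complex entries," arXiv:1010.0624.

[4] W. Bryc, A. Dembo, and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Ann. Probab.*, vol. 34, 2006.

[5] C. Hammond and S. J. Miller, "Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices," *J. Theoret. Probab.*, vol. 18, 2005.

[6] Ø. Ryan and M. Debbah, "Convolution operations arising from Vandermonde matrices," arXiv:0910.4624.

[7] W. Baldoni-Silva, J. A. De Loera, and M. Vergne, "Counting integer flows in networks," *Found. Comput. Math.*, vol. 4, 2004. Numbering as in arXiv:math/0303228.

[8] I. P. Goulden and D. M. Jackson, "The enumeration of directed closed Euler trails and directed Hamiltonian circuits by Lagrangian methods," *European J. Combin.*, vol. 2, 1981.

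[9] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Inform. and Comput.*, vol. 243, 2015.

[10] M. E. Dyer and A. M. Frieze, "On the complexity of computing the volume of a polyhedron," *SIAM J. Comput.*, vol. 17, 1988.

[11] G. Brightwell and P. Winkler, "Counting linear extensions," *Order*, vol. 8, 1991.

[12] R. Curticapean, "Block interpolation: A framework for tight exponential-time counting complexity," *Inform. and Comput.*, vol. 261, 2018. Numbering as in arXiv:1511.02910.

[13] K. Mészáros and A. H. Morales, "Flow polytopes of signed graphs and the Kostant partition function," arXiv:1208.0140.

[14] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.
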